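\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{Learning hidden chemical reaction networks\\ from time-lapse data of a single reporter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a stochastic reaction network can be learned without observing any of its species or reaction events. The data are the copy-numbers of one fluorescent reporter, recorded along one trajectory at an arbitrary fixed interval. The networks have any size and consist of synthesis, degradation, catalyzed synthesis and reversible binding, subject to explicit structural and stability conditions. For almost all rate constants, the data determine the number of species upstream of the reporter, their reactions and all rate constants. The true network is the unique sparsest one in the class that explains the data. We construct an estimator that eventually finds its structure exactly and whose rate constants are asymptotically normal.
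\end{abstract}

\noindent\textbf{AMS subject classifications.} 92C42, 62M05, 60J27

\section{Introduction}

Stochastic reaction networks are the standard description of cellular processes at low copy-numbers, and finding the network behind a measured trajectory is a central task of systems biology. Zhang, Klus, Conrad and Sch\"utte~\cite{ZKCS} solved it by sparse likelihood maximization when every reaction event is recorded. They singled out two ways in which experiments fall short of this: only some species are seen, and they are seen only at a fixed frequency. In the first case their method returns an effective model for the visible species. In the second case even the list of reaction channels is no longer available. Time-lapse microscopy has both defects at once.

The purpose of this work is to show that such data nevertheless contain the true network, including species whose existence is not known beforehand. The argument has three steps. In the first step, we show that the frames of a reporter determine the law of its production rate in continuous time, however far apart they are. In the second step, we pass from known species to their hidden reaction partners. The obstacle is that binding changes known and hidden species simultaneously, so that a visible jump and its reversal need not restore the hidden state. We overcome it by subtracting the two orders in which these jumps can occur. All terms that move the hidden state cancel, and a linear function of the hidden copy-numbers remains. In the third step, we turn identifiability into exact recovery from one trajectory.

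We next describe related work. Deterministic dynamics need not determine a network even when all species are observed~\cite{CP}. Stochastic dynamics do, as Enciso, Erban and Kim~\cite{EEK} showed from the transition rates of the full chain. For partial observations, Munsky, Trinh and Khammash~\cite{MTK} demonstrated that fluctuations reveal parameters which means do not, and there are methods that fit the constants of a given network~\cite{GW,FSZK} or study the input of a reporter through its second-order statistics~\cite{KFR,Cin}. Browning et al.~\cite{Bro} analyze identifiability exactly for given stochastic differential equations that are linear, or two-dimensional and nearly linear. A general finite chain observed through a function is determined at best up to similarity~\cite{Kie}. Uniqueness is known for special transition graphs~\cite{Bur,Rad}, and short-time expansions give partial information on the graph~\cite{LK}. Sampling adds the problem of aliasing~\cite{Spe}. The result closest to our first step is that of Pemmasani~\cite{Pem}: for a finite chain, the law of the occupation times at one horizon determines their law at all horizons.

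Our contribution has three parts. Firstly, Theorem~\ref{thm-frames} excludes aliasing for any stoichiometry and kinetics, on infinite state spaces, under a drift condition. Secondly, Theorem~\ref{thm-ident} recovers a nonlinear reaction network of unknown size and topology from one reporter. We know of no earlier result of this kind for reaction networks. It resembles the embedding theorem of Takens~\cite{Tak}, but the only ambiguity left is the naming of the species. Thirdly, Theorems~\ref{thm-sparse} and~\ref{thm-est} justify the sparsity principle of~\cite{ZKCS} and give consistency and asymptotic normality for hidden networks. The proofs use the Poisson mixture representation of a driven gene~\cite{DB}, the operator notation of Doi~\cite{Doi}, Hardy's criterion for the moment problem~\cite{Har}, and a perturbation argument in the spirit of~\cite{AR}.

Several issues are left aside. Isomerization and irreversible dissociation are excluded, and Section~\ref{sec-ex} shows that either can destroy identifiability. The proof also does not cover conserved species, exchange reactions $A+B\rightleftharpoons C+D$, or the mechanism $E+S\rightleftharpoons C\rightleftharpoons E+P$; we do not claim that these exclusions are necessary. Finally, the results are asymptotic. We give no bound on the amount of data required, and the estimator is not meant as a practical algorithm.

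Section~\ref{sec-forward} introduces the model and Section~\ref{sec-inverse} states the identifiability results. Section~\ref{sec-ex} contains examples, and Section~\ref{sec-asym} treats sparsity and estimation. Appendix~\ref{app-semi} provides two lemmas on the transition semigroup. The theorems are proved in Appendices~\ref{app-frames}--\ref{app-est}.

\section{Reaction networks with a reporter: forward problem}
\label{sec-forward}

Consider species $S_1,\dots,S_n$ with copy-numbers $x\in\mathbb X\subseteq\N^n$, where $\N=\{0,1,\dots\}$. There are finitely many reactions $r$, with state change vectors $v_r\ne0$ and propensities $a_r$. The state $X(t)$ is a Markov chain with semigroup $P_t$, whose generator and total propensity are
\[
(Q\phi)(x)=\sum_r a_r(x)\big(\phi(x+v_r)-\phi(x)\big),\qquad q(x)=\sum_r a_r(x).
\]
The network drives a fluorescent reporter, which is made in a dark form $R^0$, matures, and decays:
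\begin{equation}\label{reporter}
\emptyset\xrightarrow{\ \ell(x)\ }R^0\xrightarrow{\ \mu\ }R\xrightarrow{\ \delta\ }\emptyset ,\qquad \mu,\delta>0 .
\end{equation}
The reporter does not act on the network. We call $\lambda(t)=\ell(X(t))$ the \emph{signal}. The data are the \emph{frames} $Y_k$, the copy-numbers of $R$ at times $k\Delta$. The interval $\Delta>0$ is arbitrary, and it is the only quantity assumed known.

\begin{assump}\label{as-drift}
The chain is irreducible on $\mathbb X$, and the sets $\{q\le M\}$ are finite. The functions $a_r$ and $\ell\geq0$ are polynomially bounded, and $\ell$ is not constant. There are $\xi\in(0,\infty)^n$, $C>0$ and $\varepsilon\in(0,1)$ such that $V(x)=e^{\xi\cdot x}$ satisfies
\begin{equation}\label{drift}
QV\le(C-\varepsilon q)V .
\end{equation}
\end{assump}

By the Foster--Lyapunov criteria~\cite{MT}, the chain is then nonexplosive and $P_tV\le e^{Ct}V$. It has an invariant law $\pi>0$ with $\pi(V)<\infty$, and $\|P_t(x,\cdot)-\pi\|_{TV}/V(x)$ decays exponentially, uniformly in $x$. Throughout, the network and the reporter are stationary.

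\begin{table}[h]
\centering
\caption{Reactions and their mass-action propensities. In rows 2 and 4, $i\neq j$.}\label{tab-reactions}
\begin{tabular}{clll}
No.&Name&Reaction&Propensity\\\hline
1&synthesis&$\emptyset\to S_i$&$\beta_i$\\
2&catalyzed synthesis&$S_j\to S_j+S_i$&$\alpha_{ij}x_j$\\
3&degradation&$S_i\to\emptyset$&$\gamma_ix_i$\\
4&binding&$S_i+S_j\rightleftharpoons S_k$&$\kappa^+x_ix_j,\quad \kappa^-x_k$\\
5&binding&$2S_i\rightleftharpoons S_k$&$\kappa^+x_i(x_i-1),\quad \kappa^-x_k$
\end{tabular}
\end{table}

The networks to be learned consist of the reactions in Table~\ref{tab-reactions}. Each binding reaction has its own constants $\kappa^\pm>0$, and $S_k$ is called its \emph{complex}. The signal is $\ell(x)=c_0+\sum_jc_jx_j$ with nonnegative coefficients. The reporter \emph{reads} $S_j$ if $c_j>0$, and it reads at least one species. The \emph{upstream} species form the smallest set that contains the species read and that contains, with each $S_i$, the catalysts of $S_i$ and all species sharing a binding reaction with $S_i$.

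\begin{assump}\label{as-adm}
\leavevmode
\begin{enumerate}
\item[(a)] Every species is degraded, and can be produced starting from the empty state.
\item[(b)] There are masses $m_i>0$, conserved by each binding reaction, such that $\sum_im_i\alpha_{ij}<m_j\gamma_j$ for all $j$.
\item[(c)] Different binding reactions have different left-hand sides. If they have the same complex, their left-hand sides have no species in common.
\item[(d)] A catalyst of $S_i$ shares no binding reaction with $S_i$.
\item[(e)] Every species is upstream.
\end{enumerate}
\end{assump}

We call such a network, together with its reporter, \emph{admissible}.

\begin{remark}
The inequality in (b) says that degradation outweighs catalyzed synthesis, and it is automatic without catalysis. Condition (c) holds whenever the masses are distinct, that is, when there are no isomers. Condition (e) loses nothing: the upstream species evolve autonomously, and the others have no effect on the data.
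\end{remark}

\begin{lemma}\label{lem-adm}
An admissible network satisfies Assumption~\ref{as-drift} with $\mathbb X=\N^n$. So does the network on $\N^{n+2}$ obtained by adding the reactions~\eqref{reporter}.
\end{lemma}
\begin{proof}
Irreducibility and the finiteness of $\{q\le M\}$ follow from (a). Put $\xi_i=\eta m_i+\eta^2$ in $QV/V=\sum_ra_r(e^{\xi\cdot v_r}-1)$. Each association contributes $a_r(e^{-\eta^2}-1)$, a negative multiple of $a_r$. The other reactions contribute an affine function in which $x_j$ has coefficient $\eta(\sum_im_i\alpha_{ij}-m_j\gamma_j)+O(\eta^2)$. For small $\eta$ this gives~\eqref{drift}. For the larger network, give $R^0$ and $R$ the exponents $2\eta'$ and $\eta'$. Maturation and decay then contribute negative multiples of their propensities. Since $\ell=O(1+q)$, the term $\ell(e^{2\eta'}-1)$ is absorbed for small $\eta'$.
\end{proof}

\section{Learning the hidden network: inverse problem}
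\label{sec-inverse}

By ergodicity, one infinite sequence of frames determines their law. We recover the network from this law by solving two learning tasks.

\subsection{Learning task 1: determine the signal between the frames}

\begin{theorem}\label{thm-frames}
Let $\Delta>0$. Suppose that two networks with reporters satisfy Assumption~\ref{as-drift} and that their frames $(Y_k)$ have the same law. Then they have the same $\mu$ and $\delta$, and their signals $(\lambda(t))_{t\in\mathbb R}$ have the same law.
\end{theorem}

\begin{remark}[Role of maturation]
After a linear filter, a jump of the signal affects two consecutive frames. One jump places this pair of values on a curve, while two or more jumps spread it over the plane. Isolated jump times can thus be read off exactly at the level of laws. Analytic continuation and a conditioning argument then give the law of all paths.
\end{remark}

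\begin{remark}
If $\ell$ is injective, the signal is a relabeled copy of $X$. The frames then determine the generator, whatever the stoichiometry. Exact samples of $X$ itself can fail to do so~\cite{Spe}.
\end{remark}

\subsection{Learning task 2: determine the species, the reactions and the rate constants}

An admissible network is \emph{generic} if the positive numbers among $\beta_i$, $\alpha_{ij}$, $\gamma_i$, $\kappa_r^\pm$ and $c_j$ are algebraically independent over $\mathbb Q$. For each list of reactions this excludes a Lebesgue null set. The following is our main result.

\begin{theorem}\label{thm-ident}
Let $\Delta>0$. Suppose that the frames of two generic admissible networks have the same law. Then the networks have the same number of species. After renaming the species, they have the same reactions, the same rate constants and the same reporter.
\end{theorem}

The reporter may read just one species, at any distance from the others. The proof uses the frames only through Theorem~\ref{thm-frames}. Hence the continuous-time law of any one species also determines the network upstream of it. Nongeneric competitors are treated in Theorem~\ref{thm-sparse}.

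\section{Examples}
\label{sec-ex}

\subsection{Example 1: one binding reaction}

Define operators that create and destroy a molecule of $S_j$ by
\begin{equation}\label{doi}
(s_j\phi)(x)=\phi(x+e_j),\qquad (d_j\phi)(x)=x_j\,\phi(x-e_j).
\end{equation}
Then $d_js_j=x_j$ and $s_jd_j=x_j+1$, and operators of different species commute.

Consider $S_1+S_2\rightleftharpoons S_3$, where $S_1,S_2$ are synthesized, all species are degraded, and the reporter reads $S_1$. An upward jump of $x_1$ acts on the hidden state as $\beta_1+\kappa^-d_3s_2$. A downward jump acts as $x_1(\gamma_1+\kappa^+d_2s_3)$. Neither jump reveals which reaction occurred. However, the commutator is
\[
\big[\beta_1+\kappa^-d_3s_2,\ \gamma_1+\kappa^+d_2s_3\big]=\kappa^+\kappa^-(x_3-x_2).
\]
The statistics of rapid pairs of opposite jumps therefore contain the moments of $x_3-x_2$. This quantity changes under binding but not under synthesis or degradation of $S_1$, so it separates these reactions. Dissociation followed by association then gives $x_3(x_2+1)$, and hence both hidden copy-numbers. Appendix~\ref{app-ident} carries out this idea for a whole network of unknown form.

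\subsection{Example 2: a gene circuit and an enzyme}

Let an mRNA $M$ encode a protein $P$ whose dimer $D$ activates transcription and is sequestered by an inhibitor $I$:
\[
\emptyset\to M,\quad\emptyset\to I,\quad M\to M+P,\quad 2P\rightleftharpoons D,\quad D\to D+M,\quad D+I\rightleftharpoons C .
\]
If all species are degraded and $\alpha_{PM}\alpha_{MD}<2\gamma_M\gamma_D$, this network is admissible whichever species is read. For generic constants, a reporter of $I$ alone determines the whole circuit. The same holds for any species of the ordered enzyme mechanism
\[
E+A\rightleftharpoons C_1,\quad C_1+B\rightleftharpoons C_2,\quad C_3+P_1\rightleftharpoons C_2,\quad E+P_2\rightleftharpoons C_3,
\]
when $E,A,B$ are supplied and all species are degraded.

\subsection{Example 3: two networks that cannot be learned}

Consider $\emptyset\rightleftharpoons S_1\rightleftharpoons S_2\to\emptyset$ with isomerization constants $\kappa^\pm$, and let the reporter read $S_1$. Molecules move independently. Each stays in $S_1$ for an exponential time of rate $\gamma_1+\kappa^+$. It then returns with probability $\kappa^+\kappa^-/((\gamma_1+\kappa^+)(\gamma_2+\kappa^-))$, after an exponential time of rate $\gamma_2+\kappa^-$. The data depend on these four constants through only three numbers.

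Next consider the irreversible dissociation $\emptyset\to S_3\to S_1+S_2$, with all species degraded. The dissociation times are a thinned and displaced stationary Poisson process, and so are again Poisson. Thus $X_1$ has the same law as in a network $\emptyset\rightleftharpoons S_1$.

\section{Sparsity and asymptotic analysis}
\label{sec-asym}

A \emph{structure} $\mathcal G$ is the list of reactions of an admissible network. We include those of the reporter, counting one reaction for each positive $c_j$. If there are $d$ reactions, the admissible vectors $\omega$ of rate constants form an open set $\Theta_{\mathcal G}\subset(0,\infty)^d$. There are countably many structures.

Enumerate the nonempty finite words over $\N$ so that the $k$th has length at most $k$. Let $p_\omega(k)$ be the probability that $Y_1,Y_2,\dots$ begins with the $k$th word. We regard $p_\omega$ as an element of the Hilbert space $\mathbb H$ with norm $\|p\|^2=\sum_ke^{-k^2}p(k)^2$.

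\begin{lemma}\label{lem-param}
The map $\omega\mapsto p_\omega$ from $\Theta_{\mathcal G}$ to $\mathbb H$ is real-analytic. Its differential $\dot p_\omega$ is injective for almost every $\omega$.
\end{lemma}

Some minimality condition is needed against nongeneric competitors. For instance, the species in $\emptyset\rightleftharpoons S_1$ can be split into two identical copies, each with half the inflow. Sparsity is sufficient.

\begin{theorem}\label{thm-sparse}
For every structure $\mathcal G$ and almost every $\omega\in\Theta_{\mathcal G}$, the following holds. Any admissible network, generic or not, whose frames have the same law as those of $(\mathcal G,\omega)$ either equals it up to renaming the species or has strictly more reactions.
\end{theorem}

For estimation, number the species so that $\gamma_1<\dots<\gamma_n$, and let $\Theta^<_{\mathcal G}$ be the corresponding part of $\Theta_{\mathcal G}$. By Lemma~\ref{lem-param} and the inner regularity of Lebesgue measure, we can fix a sequence $(\mathcal G_j,B_j,K_j)_{j\ge1}$ with the following properties.
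\begin{itemize}
\item $B_j\subset\Theta^<_{\mathcal G_j}$ is a closed ball on which $p$ is bi-Lipschitz and $\dot p$ is injective.
\item $K_j$ is a compact set of generic points in the interior of $B_j$.
\item For each $\mathcal G$, the sets $K_j$ with $\mathcal G_j=\mathcal G$ cover almost all of $\Theta^<_{\mathcal G}$.
\end{itemize}
Given $Y_1,\dots,Y_N$, let $\hat p_N(k)$ be the number of occurrences of the $k$th word, divided by $N$. Take the first $j\le N$ such that
\begin{equation}\label{test}
\min_{\omega\in K_j}\|\hat p_N-p_\omega\|\le N^{-1/5},
\end{equation}
or $j=1$ if there is none. Put $\hat{\mathcal G}_N=\mathcal G_j$, and let $\hat\omega_N$ be a measurable minimizer of $\|\hat p_N-p_\omega\|$ over $B_j$. No bound on the size of the network or on its constants is used.

\begin{theorem}\label{thm-est}
For every structure $\mathcal G$ and almost every true value $\omega^*\in\Theta^<_{\mathcal G}$, almost surely $\hat{\mathcal G}_N=\mathcal G$ for all large $N$, and $\hat\omega_N\to\omega^*$. Moreover, $\sqrt N(\hat\omega_N-\omega^*)$ converges in distribution to a centered Gaussian vector.
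\end{theorem}

\appendix

\section{Two lemmas on the transition semigroup}
\label{app-semi}

Here only Assumption~\ref{as-drift} is used. Measures are row vectors, and functions are identified with multiplication operators.

\begin{lemma}\label{lem-analytic}
Fix $T>0$ and values $l_0,\dots,l_m$ with $l_j\neq l_{j-1}$. On the event that $\lambda$ takes exactly these successive values on $[0,T]$, its jump times have a density that is real-analytic on $\{0<\tau_1<\dots<\tau_m<T\}$.
\end{lemma}
\begin{proof}
Let $E$ be the space of complex measures with norm $\sum_x|\nu(x)|V(x)$, and let $E_1=\{\nu:\nu(1+q)\in E\}$ with the corresponding norm. Write $Q=-q+Q_0+Q_1$, where $Q_0$ contains the jumps that preserve $\ell$ and $Q_1$ the others. By~\eqref{drift},
\[
(Q_0+Q_1)V\le\big((1-\varepsilon)q+C\big)V .
\]
Thus $Q_0$ and $Q_1$ are bounded from $E_1$ to $E$. For $\operatorname{Re}\zeta\geq C/(1-\varepsilon)$, the operator $(\zeta+q)^{-1}Q_0$ has norm at most $1-\varepsilon$ on $E$. The operator $A=-q+Q_0$ with domain $E_1$ therefore has the resolvent
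\begin{equation}\label{neumann}
(\zeta-A)^{-1}=\sum_{k\ge0}\big((\zeta+q)^{-1}Q_0\big)^k(\zeta+q)^{-1},\qquad\|(\zeta-A)^{-1}\|\le\frac1{\varepsilon|\zeta|}.
\end{equation}
A densely defined operator with such a bound on a half-plane generates an analytic semigroup~\cite[Section~2.1]{Lun}. In particular, $t\mapsto e^{tA}$ is real-analytic on $(0,\infty)$ with values in the bounded operators from $E$ to $E_1$.

The series~\eqref{neumann} is the Laplace transform of the chain killed at the first jump of $\lambda$, expanded by the number of jumps. So $e^{tA}$ is the semigroup of that killed chain, and the density equals
\[
\pi\,1_{\{\ell=l_0\}}e^{\tau_1A}Q_1\,1_{\{\ell=l_1\}}e^{(\tau_2-\tau_1)A}Q_1\cdots1_{\{\ell=l_m\}}e^{(T-\tau_m)A}\one .
\]
Each factor $e^{tA}Q_1$ is bounded on $E$ and analytic in $t>0$.
\end{proof}

\begin{lemma}\label{lem-words}
The law of $\lambda$ determines $\pi W\one$ for every product $W$ of factors $Q$ and $\ell$.
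\end{lemma}
\begin{proof}
Let $\mathcal F$ be the space of functions that are $O(V^\eta)$ for every $\eta\in(0,1]$. Jensen's inequality gives $P_tV^\eta\le e^{Ct}V^\eta$, so $P_t$, $Q$ and $\ell$ preserve $\mathcal F$. For $\phi\in\mathcal F$, conditioning on the first jump gives
\[
P_h\phi(x)=e^{-q(x)h}\phi(x)+\int_0^he^{-q(x)t}\sum_{y\ne x}Q(x,y)\,P_{h-t}\phi(y)\,dt .
\]
Hence $\sup_{0<h\le1}|P_h\phi-\phi|/h$ belongs to $\mathcal F$, and $(P_h\phi-\phi)/h\to Q\phi$ pointwise. The numbers $\pi\ell^{k_0}P_{t_1}\ell^{k_1}\cdots P_{t_m}\ell^{k_m}\one$ are moments of $\lambda$. By dominated convergence we may differentiate them at $t_m=0$, then at $t_{m-1}=0$, and so on.
\end{proof}

\section{Proof of Theorem~\ref{thm-frames}}
\label{app-frames}

Rescale time so that $\Delta=1$. We call an object \emph{determined} if it is the same in both models.

\paragraph{Step 1: the decay rate.}
Given $X$, reporter molecules are created by a Poisson process of intensity $\lambda$ and evolve independently. Let $Z_k$ count those that mature in $(k-1,k]$ and are still present at time $k$. Given $X$, the variables $Y_0,Z_1,Z_2,\dots$ are independent and Poisson, and $Z_k$ has mean
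\[
I_k=\int_0^\infty e^{-\mu s}H(s\wedge1)\,\lambda(k-s)\,ds,\qquad H(s)=\mu\int_0^se^{(\mu-\delta)t}\,dt .
\]
A mature molecule survives from one frame to the next with probability $\rho=e^{-\delta}$. Therefore
\[
\E\big[t^{Y_1};Y_0=1\big]=(1-\rho+\rho t)\,\E\big[e^{(t-1)I_1};Y_0=1\big],\qquad0<t<1 .
\]
The last expectation is positive and real-analytic on $(-\infty,1)$. The analytic continuation of the left side thus has the single real zero $1-1/\rho$ on that interval. So $\delta$ is determined.

\paragraph{Step 2: the law of $(I_k)$.}
For $t_0,\dots,t_m\in(0,1)$, put $\phi_{m+1}=0$ and $1+\phi_k=t_k(1+\rho\phi_{k+1})$. Conditioning backwards in time gives
\[
\E\prod_{k=0}^mt_k^{Y_k}=\E\Big[(1+\phi_0)^{Y_0}\exp\sum_{k=1}^m\phi_kI_k\Big].
\]
The vectors $(\phi_0,\dots,\phi_m)$ fill a nonempty open subset of $(-1,0)^{m+1}$. By uniqueness of Laplace transforms and stationarity, the law of $(I_k)$ is determined.

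\paragraph{Step 3: the maturation rate.}
Let $O$ be a bounded open interval. Condition on the path of $X$ outside $O$ and on the sequence of states visited inside it. The jump times in $O$ then have a density. If $\lambda$ jumps by $h\ne0$ at $\tau\in O$ and $f$ is continuous, the derivative of $\int f\lambda$ with respect to $\tau$ is $-hf(\tau)$. A map with surjective differential preserves absolute continuity, so we obtain two facts.
\begin{enumerate}
\item[(F1)] If $f$ has no zero in $O$, then $\int f\lambda$ has an absolutely continuous law on the event that $\lambda$ jumps in $O$.
\item[(F2)] If in addition $g$ is continuous and $g/f$ is injective on $O$, then $(\int f\lambda,\int g\lambda)$ has an absolutely continuous law on the event that $\lambda$ jumps at least twice in $O$.
\end{enumerate}
For $s\geq2$, the weight of $\lambda(1-s)$ in $I_1-\varrho I_0$ is $H(1)e^{-\mu s}(1-\varrho e^\mu)$. Almost surely $\lambda$ jumps before time $-1$. By (F1) with $O=(-L,-1)$ and $L\to\infty$, the variable $I_1-\varrho I_0$ has no atom if $\varrho\ne e^{-\mu}$. If $\varrho=e^{-\mu}$ it has an atom, because $\lambda$ is constant on $(-1,1)$ with positive probability. So $\mu$ is determined.

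Normalizing $I_k-e^{-\mu}I_{k-1}$, we conclude that the law of the sequence
\[
J_k=\int_0^2\psi(s)\lambda(k-s)\,ds,\qquad
\psi(s)\propto e^{-\mu s}\begin{cases}H(s),&s\le1,\\H(1)-H(s-1),&s\geq1,\end{cases}
\]
is determined, where $\int_0^2\psi=1$. The function $\psi$ is positive on $(0,2)$, and $\psi(s+1)/\psi(s)$ is strictly decreasing on $(0,1)$.

\paragraph{Step 4: paths with few jumps.}
Let $\Lambda$ be the countable set of values of the two signals. By (F1), almost surely $J_k\in\Lambda$ if and only if $\lambda$ is constant on $(k-2,k)$, and then $J_k$ is that constant.

Suppose that $J_{k-1}=l$ and $J_{k+2}=l'$ are distinct points of $\Lambda$. Then $\lambda=l$ on $(k-3,k-1)$ and $\lambda=l'$ on $(k,k+2)$. If there is exactly one jump in between, at time $k-s$, then
\[
(J_k,J_{k+1})=\Big(l+(l'-l)\int_0^s\psi,\ \ l+(l'-l)\int_0^{s+1}\psi\Big).
\]
As $s$ varies in $(0,1)$, this is an injective $C^1$ curve, which has area zero. If there are two or more jumps, (F2) shows that the pair almost surely misses the curve. Hence the event of exactly one jump, and the time of that jump, are almost surely given by the same function of $(J_k)$ in both models.

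Now let $T\geq3m+2$ be an integer. Consider paths on $[0,T]$ with successive values $l_0,\dots,l_m$ whose $j$th jump lies in $(3j-1,3j)$. Applying the above with $k=3j$, we see that this event and the jump times on it are functions of $(J_k)$. The densities of Lemma~\ref{lem-analytic} therefore agree in the two models on an open set, and so everywhere. We have proved:
\begin{equation}\label{few}
\text{the laws of $\lambda|_{[0,T]}$ agree on paths with at most $(T-2)/3$ jumps.}
\end{equation}

\paragraph{Step 5: arbitrary paths.}
We make room for more jumps by conditioning on a long quiet past. Fix a state $x^0$ of the first model, let $l=\ell(x^0)$, and let $f(t)$ be the probability that $\lambda\equiv l$ on $[0,t]$. By~\eqref{few}, $f(L)$ is determined for integers $L\ge2$. Also $f(L)\geq\pi(x^0)e^{-q(x^0)L}$. In each model, let $\nu_L$ be the law of $X(L)$ given $\lambda\equiv l$ on $[0,L]$.

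Choose $M>q(x^0)$, so that $e^{ML}f(L)\to\infty$. For infinitely many $L$, this quantity exceeds $e^M$ and all its values at $2,\dots,L-1$. For these $L$, monotonicity of $f$ gives, in both models,
\[
f(t)\le e^{M(L-t+1)}f(L),\qquad0\le t\le L .
\]
By Assumption~\ref{as-drift}, $QV\le-(M+1)V+C'$ for some $C'$. Thus $e^{(M+1)t}V(X(t))-C'\int_0^te^{(M+1)s}ds$ is a supermartingale. Stopping it when $\lambda$ first differs from $l$ yields
\[
f(L)\,\nu_L(V)\le e^{-(M+1)L}\pi(V)+C'\int_0^Le^{-(M+1)(L-t)}f(t)\,dt\le\big(\pi(V)+C'e^M\big)f(L).
\]
So these $\nu_L$ are tight. Along a common subsequence they converge in total variation in both models, to probability measures $\nu$ and $\tilde\nu$.

Apply~\eqref{few} on $[0,L+T]$ and use the Markov property. The two signals started from their respective $\nu_L$ have laws on $[0,T]$ that agree on paths with at most $(L-2)/3$ jumps. Passing to the limit, the signals started from $\nu$ and $\tilde\nu$ have the same law. Finally, shift time by $t\to\infty$. Since $\nu P_t$ and $\tilde\nu\tilde P_t$ converge to the invariant laws, the stationary signals have the same law.\qed

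\section{Proof of Theorem~\ref{thm-ident}}
\label{app-ident}

\subsection{Observable operators}

Let $\Omega$ be the disjoint union of the two state spaces. We regard $Q$ and $\ell$ as block diagonal matrices on $\Omega$. Let $\sigma$ equal $\pi$ on the first space and $-\tilde\pi$ on the second.

A block diagonal matrix $W$ is \emph{local} if its entries are polynomially bounded and $W(x,y)=0$ when $|x-y|$ exceeds some constant. An algebra of local matrices is \emph{null} if $\sigma W\one=0$ for all its elements. By Theorem~\ref{thm-frames} and Lemma~\ref{lem-words}, the unital algebra generated by $Q$ and $\ell$ is null. By Zorn's lemma it lies in a maximal null algebra $\mathcal J$.

We call the elements of $\mathcal J$ \emph{observable}, and a set observable if its indicator is. Since $\pi$ and $\tilde\pi$ are positive,
\begin{equation}\label{both}
\text{every nonempty observable set meets both state spaces.}
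\end{equation}

\begin{lemma}\label{lem-level}
If a function $g$ is observable and $0\le g(x)\le C(1+|x|^2)$, then its level sets are observable.
\end{lemma}
\begin{proof}
By maximality it suffices to show that
\[
\sigma W_0\,1_{\{g=t_1\}}W_1\cdots1_{\{g=t_m\}}W_m\one=0\qquad(W_j\in\mathcal J).
\]
We use induction on $m$. The left side is $\nu\{g=t_m\}$, where $\nu$ is the entrywise product of the row vector before the last indicator and the column vector after it. This signed measure has an exponential moment, because $\sigma$ has one and all factors are local. The induction hypothesis gives $\sum_x\nu(x)g(x)^k=0$ for all $k\geq0$. The function $\sum_x\nu(x)\cos(\zeta\sqrt{g(x)})$ is holomorphic in a strip around the real axis, and all its derivatives vanish at $0$. It is therefore zero. By uniqueness of the cosine transform, the image of $\nu$ under $\sqrt g$ is zero.
\end{proof}

\subsection{Charts}

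A statement holds for \emph{general} $z\in\N^a$ if it holds outside finitely many affine hyperplanes. A \emph{sheet} of length $a$ is a list $\iota=(\iota_1,\dots,\iota_a)$ of distinct species of one of the two networks. Let $F_z^\iota$ be the set of states of that network with $x_{\iota_p}=z_p$ for all $p$. A \emph{chart} is a nonempty family of sheets of equal length such that
\begin{enumerate}
\item[(i)] sheets from the same network are permutations of each other;
\item[(ii)] the set $F_z=\bigcup_\iota F^\iota_z$ is observable for general $z$.
\end{enumerate}
Several sheets per network are allowed because the two parts of a complex will at first be found only as an unordered pair. By~\eqref{both}, a chart has sheets from both networks. By (i), each species is either \emph{listed} in the chart or \emph{unlisted}. An \emph{extension} is a longer chart, each of whose sheets begins with a sheet of the given chart. The two empty lists form a chart of length zero.

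Fix a chart and $u\in\mathbb Z^a$. For general $z$ the operator
\[
Q_{z,u}=1_{F_z}\,Q\,1_{F_{z+u}}
\]
is observable. When the coordinates of $z$ are far apart, no reaction leads from $F_z^\iota$ to $F^{\iota'}_{z+u}$ with $\iota\neq\iota'$, by (i). So for general $z$, the operator $Q_{z,u}$ acts separately on each sheet, as an operator in the unlisted copy-numbers. We write it in the notation~\eqref{doi}. From now on $z$ is general, and functions on $F_z$ are extended by zero. For a binding reaction $r$ put $w_r=\kappa_r^+\kappa_r^-$. Within one network, the numbers $w_r$ are linearly independent over $\mathbb Q$.

\begin{lemma}\label{lem-one}
Fix a position $p$. On each sheet write $i=\iota_p$ and $b=\beta_i+\sum_j\alpha_{ij}x_j$. Then the function $\gamma_ib$ on $F_z$ is observable. If, on some sheet, a binding reaction involves one molecule of $S_i$ and two molecules of unlisted species, then the chart has an extension.
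\end{lemma}
\begin{proof}
A binding reaction with two or three listed molecules does not change $z$ by $\pm e_p$. Hence, on each sheet,
\[
Q_{z,e_p}=b+\sum_rU_r,\qquad Q_{z,-e_p}=z_p\Big(\gamma_i+\sum_rD_r\Big),
\]
where $r$ runs over the binding reactions described in the statement. They have three types:
\[
\begin{array}{c|c|c|c|c|c}
&\text{reaction}&U_r&D_r&U_rD_r/w_r&D_rU_r/w_r\\\hline
\mathrm{I}&S_i+S_j\rightleftharpoons S_k&\kappa^-d_ks_j&\kappa^+d_js_k&x_k(x_j+1)&x_j(x_k+1)\\
\mathrm{II}&S_j+S_k\rightleftharpoons S_i&\kappa^+d_jd_k&\kappa^-s_js_k&x_jx_k&(x_j+1)(x_k+1)\\
\mathrm{III}&2S_j\rightleftharpoons S_i&\kappa^+d_j^2&\kappa^-s_j^2&x_j(x_j-1)&(x_j+1)(x_j+2)
\end{array}
\]

\emph{The commutator.} We claim that
\begin{equation}\label{disjoint}
\text{no species is created by two of the $U_r$, or destroyed by two of them.}
\end{equation}
Two of the $U_r$ that create $S_j$ would come from reactions with the same left-hand side. Two of type I that destroy $S_k$ would have the same complex and share $S_i$. Two of type II or III that destroy $S_j$ would have the same complex and share $S_j$. All this is excluded by Assumption~\ref{as-adm}(c). Finally, type I destroys a species heavier than $S_i$, and types II and III destroy lighter ones.

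By~\eqref{disjoint}, $U_r$ commutes with $D_{r'}$ for $r\ne r'$. By Assumption~\ref{as-adm}(d), $b$ commutes with every $D_r$. Also $b$ does not depend on $z_p$. Therefore
\[
G=\frac{Q_{z,e_p}Q_{z+e_p,-e_p}}{z_p+1}-\frac{Q_{z,-e_p}Q_{z-e_p,e_p}}{z_p}=\sum_r[U_r,D_r]
\]
is an observable \emph{function} on $F_z$, given by a formula independent of $z$. For the three types, $[U_r,D_r]/w_r$ equals $x_k-x_j$, $-(x_j+x_k+1)$ and $-(4x_j+2)$.

\emph{Isolating one reaction.} Since $G$ is affine, there are numbers $\theta_r$ with
\[
[G,U_r]=\theta_rU_r,\qquad[G,D_r]=-\theta_rD_r .
\]
Each $\theta_r$ is an integer combination of the $w_{r'}$. The coefficient of $w_r$ in $\theta_r$ is $2$, $-2$ or $-8$, according to the type. By~\eqref{disjoint}, its coefficient in any other $\theta_{r'}$ is zero or has the opposite sign. So on each sheet the $\theta_r$ are nonzero and distinct.

The map $W\mapsto GW-WG$ preserves observability. On the summands of $Q_{z,\pm e_p}$ it has finitely many eigenvalues over all sheets. By Lagrange interpolation, each eigencomponent of $Q_{z,\pm e_p}$ is observable. The components with eigenvalue zero are $b$ and $z_p\gamma_i$. Composing them at $z$ and $z+e_p$ proves the first assertion.

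Let $r_0$ be a reaction as in the second assertion. The components with eigenvalues $\pm\theta_{r_0}$ give observable operators $U$ and $D$, from $F_z$ to $F_{z+e_p}$ and $F_{z-e_p}$. On each sheet they are both zero, or they equal $U_r$ and $D_r$ for a single $r$. Repeat the interpolation with $UD-DU$ in place of $G$. The eigenvalue of $U_r$ is now $2w_r$, $-2w_r$ or $-8w_r$. We may thus assume that $U$ and $D$ vanish except on the sheets where this eigenvalue has the same value $\theta$ as for $r_0$.

\emph{The new coordinates.} The functions $g_1=UD$ and $g_2=DU$ are nonnegative and quadratic, so their joint level sets are observable by Lemma~\ref{lem-level}. If $\theta>0$, only type I remains. If $\theta<0$, then $2(g_2-g_1)/|\theta|$ equals $x_j+x_k+1$ in type II and $x_j+\frac12$ in type III. In either case, a nonzero value of $(g_1,g_2)$ taken on the sheet of $r_0$ is taken only on sheets with the same type and the same $w_r$.

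Keep these sheets. Within one network they all carry the same reaction, since $w_r$ determines $r$. By the table, $(g_1,g_2)$ determines $(x_j,x_k)$ in type I, the unordered pair $\{x_j,x_k\}$ in type II, and $x_j$ in type III. To each kept sheet we append $(j,k)$ in type I and $j$ in type III. In type II we replace it by two sheets, appending $(j,k)$ and $(k,j)$. For general values of the enlarged coordinates, the new set $F$ is a joint level set of $(g_1,g_2)$ in $F_z$. We have obtained an extension.
\end{proof}

\begin{lemma}\label{lem-two}
If a binding reaction in either network involves exactly one molecule of an unlisted species, then the chart has an extension.
\end{lemma}
\begin{proof}
Choose a sheet of that network. The direction of the reaction that consumes the unlisted molecule changes $z$ by a vector $u$. Either $u=e_p+e_{p'}$, possibly with $p=p'$, or $u=e_p-e_{p'}$ with $p\neq p'$.

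On any sheet, at most one reaction changes $z$ by $u$. In the first case this is immediate from Assumption~\ref{as-adm}(c). In the second case, the masses of the two listed species decide whether the reaction is an association or a dissociation, and then (c) applies.

Divide $Q_{z,u}$ and $Q_{z,-u}$ by the mass-action factors in $z$, which are the same on all sheets. On each sheet the resulting pair $(U,D)$ is $(\kappa d_j,\kappa's_j)$, or $(\kappa s_j,\kappa'd_j)$, or zero, where $\kappa\kappa'=w_r$. Accordingly, $(UD,DU)$ is
\[
\big(w_rx_j,\ w_r(x_j+1)\big),\qquad\big(w_r(x_j+1),\ w_rx_j\big),\qquad\text{or}\qquad(0,0).
\]
Let $w$ belong to the reaction we started with. By Lemma~\ref{lem-level}, the set $\{UD=wy,\ DU=w(y+1)\}$ is observable for each $y\in\N$. It meets only the sheets of the first kind with $w_r=w$, and there it is $\{x_j=y\}$. Keep these sheets and append $j$. Property (i) holds because $w_r$ determines $r$.
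\end{proof}

\begin{lemma}\label{lem-cat}
If a listed species has an unlisted catalyst, then the chart has an extension. The chart of length zero has an extension that lists exactly the species read by the reporters.
\end{lemma}
\begin{proof}
Suppose that the species in position $p$ of a sheet $\iota^0$ has an unlisted catalyst. By Lemmas~\ref{lem-one} and~\ref{lem-level}, the level sets of $L=\gamma_ib$ in $F_z$ are observable. On a sheet $\iota$,
\[
L=k_\iota(z)+\sum_{j\in J_\iota}k_{\iota j}x_j ,
\]
where $J_\iota$ is the set of unlisted catalysts of $S_i$, $k_{\iota j}=\gamma_i\alpha_{ij}$, and $k_\iota$ is affine. Let $\Lambda_\iota$ be the range of $L$ on $F_z^\iota$, and let $\mathcal A_\iota$ be its affine hull over $\mathbb Q$.

Within one network, the nonzero numbers $\gamma_i\beta_i$ and $\gamma_i\alpha_{ij}$ are linearly independent over $\mathbb Q$. This has three consequences.
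\begin{enumerate}
\item $L$ is injective in $(x_j)_{j\in J_\iota}$. The set $\Lambda_\iota$ determines $k_\iota(z)$ as its minimum, and the $k_{\iota j}$ as the indecomposable elements of the monoid $\Lambda_\iota-k_\iota(z)$.
\item $0\in\mathcal A_\iota$ if and only if $0\in\Lambda_\iota$.
\item For two sheets of one network, either $\Lambda_\iota=\Lambda_{\iota'}$ or $\mathcal A_\iota\cap\mathcal A_{\iota'}\subseteq\{0\}$. Indeed, if $\iota_p\neq\iota'_p$, the hulls lie in independent subspaces. If $\iota_p=\iota'_p$, the two formulas for $L$ differ only in the constant, and different constants give disjoint hulls.
\end{enumerate}
By~\eqref{both}, $L$ takes the same values in both networks. The set $\N^{J}$ is not covered by finitely many proper affine subspaces. Hence $\mathcal A_{\iota^0}\subseteq\mathcal A_{\iota^1}$ for a sheet $\iota^1$ of the other network. Likewise $\mathcal A_{\iota^1}$ lies in the hull of a sheet of the first network, and that hull is $\mathcal A_{\iota^0}$ by item 3. So $\mathcal A_{\iota^0}=\mathcal A_{\iota^1}$, and items 2 and 3 give $\Lambda_{\iota^0}=\Lambda_{\iota^1}$. Thus every $\Lambda_\iota$, in either network, equals $\Lambda_{\iota^0}$ or meets it at most in $0$.

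Keep the sheets with $\Lambda_\iota=\Lambda_{\iota^0}$. This family does not depend on the general point $z$, because distinct affine functions $k_\iota$ agree at most on a hyperplane. Append $J_\iota$ to each kept sheet, in increasing order of $k_{\iota j}$. Kept sheets of one network have the same $\iota_p$, so (i) holds. For $y\ne0$ the new set $F_{(z,y)}$ is a level set of $L$, so (ii) holds.

For the second assertion, use the same argument with $L=\ell$ and the two empty sheets.
\end{proof}

\subsection{Conclusion}

Start from the chart that lists the species read by the reporters, and extend it as long as possible. This stops because the length is bounded. By Lemmas~\ref{lem-one}--\ref{lem-cat}, the listed species of each network are then closed under taking catalysts and under sharing a binding reaction. By Assumption~\ref{as-adm}(e), all species are listed. In particular, both networks have the same number of species.

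Now $F_z$ has one state on each sheet, and $-Q_{z,0}$ is the function $q$ on $F_z$. Within one network $q$ is injective, because $q(x)$ is an integer combination of the rate constants in which $\gamma_i$ has coefficient $x_i$. By Lemma~\ref{lem-level} and~\eqref{both}, each nonempty level set of $q$ in $F_z$ consists of exactly one state from each network. On each sheet $q$ is a polynomial in $z$. Choose a general $z$ at which any two distinct ones among these polynomials take different values. We find two sheets, one from each network, with the same polynomial. Rename the species so that both sheets are $(1,\dots,n)$.

For general $z$, the set consisting of the two copies of the state $z$ is now observable. Let $\Pi_z$ be its indicator, and mark the second network by a tilde. Applying $\sigma(\cdot)\one=0$ to $\Pi_z$, $\Pi_z\ell$ and $\Pi_zQ\Pi_{z+u}$ gives
\[
\pi(z)=\tilde\pi(z)>0,\qquad\ell(z)=\tilde\ell(z),\qquad Q(z,z+u)=\tilde Q(z,z+u).
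\]
The last two are equalities between polynomials at all general $z$, so the polynomials coincide. Their coefficients give the reactions and the rate constants. Theorem~\ref{thm-frames} gives the equality of $\mu$ and $\delta$.\qed

\section{Proofs of results in Section~\ref{sec-asym}}
\label{app-est}

\begin{proof}[Proof of Lemma~\ref{lem-param}]
Let $Q_\omega$ be the generator of the network enlarged by the reporter. It is linear in $\omega$. Fix $\omega_0$, and define $q$, $V$, $E$ and $E_1$ as in Lemma~\ref{lem-analytic} for the enlarged network at $\omega_0$, using Lemma~\ref{lem-adm}.

Each propensity is at most $q$, and $V(x+v_r)/V(x)$ is constant. Hence $(\zeta+q)^{-1}(Q_\omega-Q_{\omega_0})$ has norm $O(|\omega-\omega_0|)$, uniformly for $\operatorname{Re}\zeta>0$. The series~\eqref{neumann}, with $Q_\omega+q$ in place of $Q_0$, therefore converges uniformly for complex $\omega$ near $\omega_0$, with a uniform bound $O(1/|\zeta|)$. By the contour integral for an analytic semigroup, $e^{\Delta Q_\omega}$ is holomorphic in $\omega$.

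The resolvent is compact because the sets $\{q\le M\}$ are finite. By ergodicity, the kernel of $Q_{\omega_0}$ is spanned by the invariant law. There is no Jordan block, since $\nu Q_{\omega_0}\one=0$ for all $\nu\in E_1$. So $0$ is an isolated simple eigenvalue, and its spectral projection continues holomorphically in $\omega$~\cite[Chapter~VII]{Kat}. For real $\omega$ near $\omega_0$, a bound~\eqref{drift} holds with the same $V$, so the invariant law $\pi_\omega$ lies in $E$ and spans the range of this projection. Thus $\pi_\omega$ extends holomorphically.

Each $p_\omega(k)$ is obtained by applying at most $k$ factors $e^{\Delta Q_\omega}$ and at most $k$ indicators to $\pi_\omega$, and taking the total mass. It is holomorphic and bounded by $M^k$ near $\omega_0$, for some $M$. The weights $e^{-k^2}$ make $p_\omega$ analytic with values in $\mathbb H$.

The function $\det(\dot p_\omega^*\dot p_\omega)$ is analytic. Suppose that it vanished on a component of $\Theta_{\mathcal G}$. Near a point of maximal rank there would be a nonvanishing smooth vector field in the kernel of $\dot p$. In a flow box of this field, $p$ is constant along each flow line. By Fubini's theorem, some line contains infinitely many generic points. This contradicts Theorem~\ref{thm-ident}. Hence the zero set of the determinant is null.
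\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sparse}]
Let $\mathcal G$ have $d$ reactions. Let $Z\subset\mathbb H$ be the set of laws of nongeneric admissible networks with at most $d$ reactions. By Lemma~\ref{lem-param}, $Z$ is a countable union of Lipschitz images of null subsets of spaces $\mathbb R^{d'}$ with $d'\le d$. Its $d$-dimensional Hausdorff measure is therefore zero. Almost all of $\Theta_{\mathcal G}$ is covered by countably many balls on which $p$ is bi-Lipschitz. So almost every $\omega$ is generic and satisfies $p_\omega\notin Z$. For such $\omega$, any competitor with the same law and at most $d$ reactions is generic, and Theorem~\ref{thm-ident} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-est}]
Write $p^*=p_{\omega^*}$. By Lemma~\ref{lem-adm}, the enlarged chain is exponentially ergodic, so the frames are strongly mixing at an exponential rate. The variance of $\hat p_N(k)$ is thus at most $Ck/N$, and its bias is at most $k/N$. Hence
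\begin{equation}\label{var}
\E\big(\hat p_N(k)-p^*(k)\big)^2\le Ck^2/N .
\end{equation}
The central limit theorem holds for bounded stationary sequences with summable mixing coefficients~\cite{Ibr}, and it applies to any finite set of coordinates. The bound~\eqref{var} controls the remaining coordinates uniformly in $N$. So $\sqrt N(\hat p_N-p^*)$ converges in distribution to a centered Gaussian element of $\mathbb H$.

By~\eqref{var}, the probability that $\|\hat p_N-p^*\|>\frac12N^{-1/5}$ is $O(N^{-3/5})$, which is summable over the squares. Between consecutive squares, $\hat p_N$ changes by $O(N^{-1/2})$. By the Borel--Cantelli lemma, almost surely $\|\hat p_N-p^*\|\le N^{-1/5}$ for all large $N$.

For almost every $\omega^*$ there is a first index $j^*$ with $\mathcal G_{j^*}=\mathcal G$ and $\omega^*\in K_{j^*}$. This index eventually passes the test~\eqref{test}. For $j<j^*$, Theorem~\ref{thm-ident} and the ordering of the $\gamma_i$ show that $p^*$ does not belong to the compact set $p(K_j)$. These indices eventually fail. Hence $j^*$ is selected for all large $N$, and $\hat{\mathcal G}_N=\mathcal G$.

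Since $p$ is bi-Lipschitz on $B_{j^*}$, we then have
\[
|\hat\omega_N-\omega^*|\le C\|p_{\hat\omega_N}-p^*\|\le2C\|\hat p_N-p^*\| .
\]
So $\hat\omega_N\to\omega^*$ almost surely, and the error is $O(N^{-1/2})$ in probability. Eventually $\hat\omega_N$ is an interior minimizer, so that $\dot p_{\hat\omega_N}^*(\hat p_N-p_{\hat\omega_N})=0$. Expanding at $\omega^*$ gives
\[
\sqrt N(\hat\omega_N-\omega^*)=\big(\dot p_{\omega^*}^*\dot p_{\omega^*}\big)^{-1}\dot p_{\omega^*}^*\,\sqrt N(\hat p_N-p^*)+o_P(1),
\]
and the right side has a centered Gaussian limit.
\end{proof}

\end{document}
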